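# A Sharp Kernel Stability Threshold for Over-Fitting of Cross-Validation in Gaussian SVMs without Offset

Claude

*Autonomous unpublished manuscript*

**Abstract.** The width of a Gaussian kernel is usually chosen by cross-validation (CV). Liu and Liao proposed to protect this choice from over-fitting by favoring kernels with a small empirical kernel stability $\beta$. We determine how small $\beta$ must be for the SVM without offset, under misclassification error, in the worst case over distributions in unrestricted dimension. Let $n$ be the sample size, let the number of folds be fixed, and let the regularization parameter satisfy $\sqrt{\ln n/n}\ll\lambda\le1/3$. Then the threshold is $2\lambda\sqrt n$. For fixed $\varepsilon\in(0,1]$, CV has regret $O(\sqrt{\ln n/n})$ over the widths with $\beta\le(2-\varepsilon)\lambda\sqrt n$, but with high probability all these SVMs are Parzen window rules. Over the widths with $\beta\le(2+\varepsilon)\lambda\sqrt n$, the best regret of any procedure is of order $\varepsilon$ and does not vanish as $n$ grows. The lower bound uses i.i.d. data and a very fine grid of widths. On this grid CV can over-fit by a constant, although its variance at every candidate is at most $1/n$.

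## 1 Introduction

The accuracy of a support vector machine (SVM) depends strongly on its kernel, and the kernel is commonly selected by minimizing a CV estimate. This minimization can itself over-fit [4,14]. Liu and Liao [11] measure the stability $\beta$ of a kernel by the largest change of the kernel matrix when one example is deleted. They relate $\beta$ to the variance of CV, add a multiple of it to the CV estimate, and test the resulting criterion by selecting a Gaussian width at a fixed regularization parameter $\lambda$.

This leaves open how much stability is needed to prevent over-fitting. One might expect that a single width needs none, since margin bounds charge almost nothing for it [16].

We answer the question for the Gaussian SVM without offset, under misclassification error, in the worst case over distributions and dimensions. Fix $\varepsilon\in(0,1]$, and let $n$ be large.

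- Over all widths with $\beta\le(2-\varepsilon)\lambda\sqrt n$, $k$-fold CV is uniformly accurate to $O(\sqrt{k\ln n/n})$ with high probability. The reason is that the SVM degenerates to a Parzen window rule.
- For every $\lambda<1/(2+\varepsilon)$, there are a distribution and an exponentially large grid of widths on which the expected minimum of CV is a constant below the Bayes error. With high probability, all these widths have $\beta\le(2+\varepsilon)\lambda\sqrt n+O(\sqrt{\ln n}/\varepsilon)$.
- On such grids, every selection procedure has worst-case regret of order at least $\varepsilon$. For fixed $k$ and $\sqrt{\ln n/n}\ll\lambda\le1/3$, we prove a matching upper bound.

In this last regime, a bound on kernel stability guarantees vanishing regret essentially only when it makes the SVM optimization trivial. No other penalty can improve on this.

Sections 2 and 3 review earlier work and fix notation. Section 4 gives the bounds on both sides of the threshold. Section 5 applies them to kernel selection criteria, and Section 6 concludes. The longer proofs are in the appendices.

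## 2 Related Work

Over-fitting in model selection was studied by Ng [14] and by Cawley and Talbot [4]. Kumar et al. [9] bounded the variance of CV through loss stability, and Nachum et al. [13] proved minimax lower bounds on its mean squared error. Those bounds concern one fixed algorithm. For selection from a kernel family, Srebro and Ben-David [16] gave margin bounds in terms of the pseudo-dimension of the family, which is one for Gaussian widths. Their bounds compare the true error with an empirical margin error. Our results show that the analogous comparison with the CV misclassification error fails, even at constant $\lambda$.

A single hyperparameter is known to have high combinatorial complexity on specially chosen inputs. Gärtner et al. [6] constructed an SVM instance with exponentially many sets of support vectors along the regularization path. Balcan and Sharma [1] proved a linear pseudo-dimension lower bound for the Gaussian width in graph-based semi-supervised learning. Le et al. [10] proved pseudo-dimension lower bounds for tuning specially designed objectives. The first result concerns a fixed training set, and the other two concern tuning across many problem instances. We have one i.i.d. sample, so examples are missing or repeated at random, and every validation example also enters other training sets. We know of no earlier constant lower bound for tuning one width in this setting, and of no earlier threshold in terms of kernel stability.

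Our proofs use several known ideas. The triangular complementarity system in Lemma 1 goes back to Murty [12], and reading many bits from one real parameter is the bit-extraction technique [2]. A heavily regularized SVM is known to reduce to a kernel density rule [7]. A rapidly decaying kernel is known to predict by the nearest support vector; see, e.g., [15]. The last step of the regret bound is Assouad's method [17]. What we add is a realization of Murty's system by the Gaussian width that survives random sampling and has asymptotically the least possible kernel stability.

## 3 Preliminaries and Notations

Let $S=\{(x_i,y_i)\}_{i=1}^n$ be an i.i.d. sample from a distribution $P$ on $\mathbb R^d\times\{-1,1\}$. We write the Gaussian kernel as
$$K_t(x,x')=\exp(-t\|x-x'\|^2),\qquad t>0,$$
and refer to a width by its parameter $t$. For a training multiset $T$, the SVM is
$$f_{T,t}=\operatorname*{arg\,min}_{f\in\mathcal H_{K_t}}\ \frac1{|T|}\sum_{(x,y)\in T}\max(0,1-yf(x))+\lambda\|f\|_{K_t}^2 .$$
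The formulation in [11] also has an offset. We omit it, as do [3] and the perturbation bound [5] on which the SVM analysis in [11] rests.

By the KKT conditions, $f=f_{T,t}$ if and only if $f=\sum_{j\in T}\alpha_jy_jK_t(x_j,\cdot)$ for some $\alpha_j\in[0,C_T]$, where $C_T=1/(2\lambda|T|)$, such that
$$\alpha_j>0\Rightarrow y_jf(x_j)\le1,\qquad \alpha_j<C_T\Rightarrow y_jf(x_j)\ge1. \tag{1}$$
The function with all $\alpha_j=C_T$ is the *Parzen rule*. A function $f$ predicts $+1$ where $f>0$ and $-1$ elsewhere, and $\operatorname{err}(f)$ is its misclassification probability.

Let $k\ge2$ divide $n$. Let $S_1,\dots,S_k$ be a uniformly random equipartition of $S$, and put $T_i=S\setminus S_i$ and $m=n-n/k$. We denote by $\mathrm{CV}(t)$ the fraction of $S$ that is misclassified when each $S_i$ is predicted by $f_{T_i,t}$. As in [11], the CV hypothesis draws one of these $k$ functions at random, so its error is
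$$R(t)=\frac1k\sum_{i=1}^k\operatorname{err}(f_{T_i,t}).$$

**Definition 1 (Empirical kernel stability [11]).** *Let $\boldsymbol K=[K_t(x_i,x_j)]_{i,j=1}^n$, and let $\boldsymbol K^i$ be $\boldsymbol K$ with row and column $i$ set to zero. Then $\beta(t)=\max_i\|\boldsymbol K-\boldsymbol K^i\|_2$.*

This is the quantity used in the criterion of [11]. Put $\zeta=\max_i\sum_{j\ne i}\boldsymbol K_{ij}^2$. Theorem 4 of [11] gives $\beta(t)=(1+\sqrt{1+4\zeta})/2$, and hence
$$\sqrt{1+\zeta}\le\beta(t)\le1+\sqrt\zeta\le1+\sqrt n. \tag{2}$$

We use the Chernoff bounds in the following form [8]. Let $X$ be a sum of independent $[0,1]$-valued variables, or the sum of a sample drawn without replacement from numbers in $[0,1]$. For $0<a\le1$ and $\mu\ge\mathbb EX$,
$$\Pr(X\ge(1+a)\mu)\le e^{-a^2\mu/3},\qquad \Pr(X\le(1-a)\mathbb EX)\le e^{-a^2\mathbb EX/2}. \tag{3}$$
Throughout, $n_0(\varepsilon)$ depends on $\varepsilon$ only.

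## 4 Over-Fitting Bounds of Cross-Validation

### 4.1 Below the Threshold

Let $\omega\in[1/2,1]$ be the frequency of the majority label in $S$.

**Theorem 1.** *Let $0<\varepsilon\le1$, $n\ge n_0(\varepsilon)$, $\lambda>0$, and*
$$\mathcal T=\{t>0:\sqrt\omega\,\beta(t)\le(2-\varepsilon)\lambda\sqrt n\}.$$
*For every $P$, the following holds with probability at least $1-1/n$. For all $t\in\mathcal T$, each $f_{T_i,t}$ is the Parzen rule, and*
$$|\mathrm{CV}(t)-R(t)|\le7\sqrt{k\ln n/n}.$$

*Proof.* See Appendix A.

Since $\omega\le1$, the theorem covers every width with $\beta(t)\le(2-\varepsilon)\lambda\sqrt n$. One may therefore minimize CV over this whole continuum.

### 4.2 Above the Threshold

The next two theorems show that the constant 2 cannot be increased.

**Theorem 2.** *Let $0<\varepsilon\le1$, $\gamma=\varepsilon/12$, $n\ge n_0(\varepsilon)$ and $0<\lambda<1/(2+\varepsilon)$. Let $N$ be an integer with $1\le N\le\gamma n/18$. For every sufficiently small $r>0$, there are a set $\mathcal G\subset(1,1+r)$ of $2^N$ equally spaced values and a finitely supported distribution $P_0$, in dimension $d\le2n^4$, with the following properties for every $k\ge 2$ dividing $n$.*

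*(a) With probability at least $1-n^{-2}$, for all $t\ge1$,*
$$\beta(t)\le(2+\varepsilon)\lambda\sqrt n+130\sqrt{\ln n}/\varepsilon.$$

*(b) The Bayes error is $\gamma/2$, and $\mathbb E(\mathrm{CV}(t)-\gamma/2)^2\le1/n$ for each $t\in\mathcal G$.*

*(c) $\displaystyle\mathbb E\min_{t\in\mathcal G}\mathrm{CV}(t)\le\frac\gamma2-\frac16\sqrt{\frac{\gamma N}n}$.*

*Proof.* See Appendix B.

For the largest allowed $N$, the gap in (c) is of order $\varepsilon$. By (b), no candidate has a high variance. The over-fitting comes from the number of different classifiers that one width can encode.

The construction has three parts.

1. Frequently sampled points, the *hubs*, lie exactly on the margin. This makes the solution insensitive to their random multiplicities, and it is the step that costs $\beta\approx2\lambda\sqrt n$.
2. Near the hubs lie $N$ rare points, the *switches*. The digits of $t$ decide which of them are support vectors. An absent switch acts like an inactive one, so the mechanism tolerates sampling and the deletion of folds.
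3. Distant points, the *probes*, are predicted according to the state of one switch each. Their own labels have almost no effect on the switches.

With a small bias in the labels of the probes, the same inputs defeat every method. A *procedure* is any map, possibly randomized, from the sample and its partition to a classifier.

**Theorem 3.** *In the setting of Theorem 2, for every procedure $\hat h$ there is a distribution with the same input marginal as $P_0$ under which*
$$\mathbb E\Big[\operatorname{err}(\hat h)-\min_{t\in\mathcal G}R(t)\Big]\ge\frac1{15}\sqrt{\frac{\gamma N}n}.$$
*The same bound holds with $R(t)$ replaced by the error $\operatorname{err}(f_{S,t})$ of the refitted SVM.*

*Proof.* See Appendix C.

For any $2^N$ learning algorithms, Hoeffding's inequality applied to each fold shows that CV has expected regret $O(\sqrt{kN/n})$. Thus, for fixed $k$ and $\varepsilon$, selecting among $2^N$ almost equal Gaussian widths can be as hard as selecting among $2^N$ arbitrary algorithms.

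## 5 Kernel Selection Criteria

With misclassification loss, the criterion of [11] is
$$k\text{-KS}(t)=\mathrm{CV}(t)+\frac\eta n\beta(t),\qquad\eta\ge0.$$

**Corollary 1.** *In the setting of Theorem 2, let $\hat t$ minimize $k$-KS over a finite set containing $\mathcal G$. Then, under $P_0$,*
$$\mathbb E[R(\hat t)-\mathrm{CV}(\hat t)]\ge\frac16\sqrt{\frac{\gamma N}n}-\frac\eta{\sqrt n}.$$
*If the candidate set is $\mathcal G$ and $\eta r<1/n$, the last term can be dropped.*

*Proof.* We always have $R(\hat t)\ge\gamma/2$. By (2), the penalty varies by at most $\eta/\sqrt n$, so Theorem 2(c) gives the first claim.

For $t\ge1$ we have $|\partial_tK_t|\le1$. Hence $\beta$ varies by at most $nr$ on $\mathcal G$, and the penalty varies by at most $\eta r<1/n$. The values of CV are multiples of $1/n$, so $\hat t$ also minimizes CV. ∎

Since $r$ can be arbitrarily small, no value of $\eta$ fixed in advance avoids this example. Data-dependent choices of $\eta$, other penalties, and CV with the hinge loss are all subject to Theorem 3. We now identify what the best procedure achieves.

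**Definition 2 (Minimax regret).** *For a stability level $b$, with the convention $\inf\emptyset=\infty$, let*
$$\mathfrak R(b)=\inf_{\hat h}\ \sup_{d,P}\ \mathbb E\Big(\operatorname{err}(\hat h)-\inf_{t:\,\beta(t)\le b}R(t)\Big)_+ .$$

**Theorem 4.** *Fix $k\ge2$ and $0<\varepsilon\le1$. Let $n\to\infty$ through multiples of $k$, with $\lambda=\lambda_n\le1/3$ and $n\lambda^2/\ln n\to\infty$. For all large $n$,*
$$\mathfrak R\big((2-\varepsilon)\lambda\sqrt n\big)\le15\sqrt{\frac{k\ln n}n},\qquad \frac\varepsilon{2000}\le\mathfrak R\big((2+\varepsilon)\lambda\sqrt n\big)\le3\varepsilon .$$

*Proof.* For $b=(2-\varepsilon)\lambda\sqrt n$, minimize CV subject to $\beta(t)\le b$ and return the CV hypothesis. If no width qualifies, return any classifier. By Theorem 1, the regret is at most $14\sqrt{k\ln n/n}+1/n$.

For $b=(2+\varepsilon)\lambda\sqrt n$, do the same when $\sqrt\omega\,(2+\varepsilon)\le2-\varepsilon$, since Theorem 1 then covers every admissible width. Otherwise $\omega>1-2\varepsilon$, and we return the majority label. Its error is at most $2\varepsilon$ plus the deviation of the empirical label frequency from its mean, and this deviation has expectation at most $n^{-1/2}$. The regret is therefore at most $2\varepsilon+o(1)$.

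For the lower bound, use Theorems 2 and 3 with $\varepsilon/2$ in place of $\varepsilon$, so that $\gamma=\varepsilon/24$. Take $N=\lfloor\gamma n/18\rfloor\ge\gamma n/19$. Since $\sqrt{\ln n}=o(\lambda\sqrt n)$, Theorem 2(a) shows that all of $\mathcal G$ is admissible with probability at least $1-n^{-2}$. The regret is thus at least $\gamma/(15\sqrt{19})-n^{-2}\ge\varepsilon/2000$. ∎

*Remark 1.* For $\lambda=O(\sqrt{\ln n/n})$, including the common choice $\lambda\asymp1/n$, Theorems 2 and 3 give constant over-fitting and constant regret with $\beta=O(\sqrt{\ln n})$. Every Gaussian kernel has $\beta\ge1$. We do not locate the threshold between these two values.

*Remark 2.* The hard distributions depend on $n$ and $\lambda$. The grid is extremely fine, and the decision values at unseen probes are extremely small. The lower bounds are therefore consistent with margin bounds, and with the experiments of [11], which use least squares SVMs and 21 widths.

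## 6 Conclusion

For the Gaussian SVM without offset, with fixed $k$ and $\sqrt{\ln n/n}\ll\lambda\le1/3$, kernel stability controls the worst-case over-fitting of misclassification error up to the level $2\lambda\sqrt n$ and no further. Below this level the SVM is a Parzen rule and CV needs no penalty. Just above it, the minimax regret grows linearly in the relative excess.

The corresponding questions remain open for an unregularized offset, for the squared loss, and for fixed input dimension.

## Appendix A: Proof of Theorem 1

*The SVMs are Parzen rules.* Condition on $S$, assume $\mathcal T\ne\emptyset$, and let $t_*=\inf\mathcal T\ge0$. By Cauchy–Schwarz and (2), for every index $l$ and every $t\in\mathcal T$,
$$\sum_{j:\,y_j=y_l}K_t(x_l,x_j)\le\sqrt{\omega n}\,\beta(t)\le(2-\varepsilon)\lambda n.$$
By continuity, the sum obeys the same final bound at $t_*$.

Restrict the sum at $t_*$ to $j\in T_i$. Its mean over the partition is at most $\mu=(2-\varepsilon)\lambda m$. Since $\mathcal T\neq\emptyset$ and $\sqrt\omega\,\beta\ge1/\sqrt2$, we have $\mu\ge m/\sqrt{2n}\ge\sqrt n/3$. Also $(1+\varepsilon/2)\mu\le2\lambda m$. By (3), all $nk$ restricted sums are below $2\lambda m$, except with probability at most $n^2e^{-\varepsilon^2\sqrt n/36}$.

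The sums decrease in $t$, so the same then holds on all of $\mathcal T$. On this event the Parzen rule of $T_i$ has $y_lf(x_l)<1$ for every $l\in T_i$, and so it satisfies (1).

*Uniform convergence.* Fix $i$ and condition on $T_i$ instead. Then $S_i$ is an i.i.d. sample of size $s=n/k$. For each $x$, the exponential sum $t\mapsto\sum_{j\in T_i}y_jK_t(x_j,x)$ vanishes identically or has at most $m-1$ real zeros. Hence the Parzen rules with $t>0$ produce at most $2n^2$ prediction patterns on any $2s\le n$ points.

The Vapnik–Chervonenkis inequality [18] states that, for a class with at most $\Gamma$ patterns on any $2s$ points and for $sa^2\ge2$, the largest deviation between empirical and true error exceeds $a$ with probability at most $4\Gamma e^{-sa^2/8}$. For $a=7\sqrt{k\ln n/n}$, this is at most $8n^{-4}$. We take a union bound over the folds and average. The total failure probability is at most $1/n$ for $n\ge n_0(\varepsilon)$. ∎

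## Appendix B: Proof of Theorem 2

### B.1 A Complementarity System

Let $\theta_j=2^{-j}$, and let $\mathcal U$ be the set of the $2^N$ odd multiples of $2^{-N-1}$ in $(0,1)$. For $U\subseteq[N]=\{1,\dots,N\}$ and $u\in\mathcal U$, put $w_0=u$ and
$$w_j=\begin{cases}2\theta_j-w_{j-1}&\text{if }j\in U\text{ and }w_{j-1}>\theta_j,\\ w_{j-1}&\text{otherwise.}\end{cases}$$
Let $B(U,u)$ be the set of $j\in[N]$ for which the first case occurs. For $\delta\ge0$, let $L_\delta$ be the $N\times N$ matrix whose $(j,l)$ entry is $2$ if $l<j$, is $1$ if $l=j$, and is $2\delta^{l-j}$ if $l>j$.

**Lemma 1.** *(i) For every $A\subseteq[N]$ there is $u_A\in\mathcal U$ such that $B(U,u_A)=A$ for all $U\supseteq A$.*

*(ii) For all sufficiently small $\delta>0$, the following holds for every $U$ and $u$, with $B=B(U,u)$. The submatrix $(L_\delta)_{BB}$ is invertible, and there is $a\in\mathbb R^N$, positive on $B$ and zero elsewhere, such that*
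$$(L_\delta a)_j=u-\theta_j\quad(j\in B),\qquad(L_\delta a)_j>u-\theta_j\quad(j\in U\setminus B).$$

*Proof.* (i) Start from $w_N=2^{-N-1}$ and go backwards. Set $w_{j-1}=2\theta_j-w_j$ if $j\in A$, and $w_{j-1}=w_j$ otherwise. By induction, $w_j$ is an odd multiple of $2^{-N-1}$ in $(0,\theta_j)$, and $w_{j-1}>\theta_j$ exactly when $j\in A$. Take $u_A=w_0$.

(ii) First let $\delta=0$, and put $a_j=(w_{j-1}-w_j)/2$. This equals $w_{j-1}-\theta_j>0$ on $B$ and is zero elsewhere. Since $2\sum_{l<j}a_l=u-w_{j-1}$,
$$(L_0a)_j-(u-\theta_j)=a_j-(w_{j-1}-\theta_j).$$
This vanishes on $B$. It is positive on $U\setminus B$, because there $w_{j-1}\le\theta_j$, and parity excludes equality. The matrix $(L_0)_{BB}$ is unit triangular, so invertibility and the strict inequalities persist for small $\delta$. There are only finitely many pairs $(U,u)$. ∎

### B.2 The Distribution

Put
$$\kappa=(2+\varepsilon)\lambda<1,\qquad\rho=\tfrac12\ln(1/\kappa),\qquad H=\Big\lfloor\frac{\gamma^2n}{25\ln n}\Big\rfloor-1,$$
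$$q(t)=\frac1{1+(H-1)\kappa^t},\qquad\psi(t)=1-q(t),\qquad c_0=-\frac{\psi'(1)}{\psi(1)}>0.$$

Take orthonormal vectors $e_0,\dots,e_H,g_1,\dots,g_{n^4}$ and an $N$-dimensional space $V$ orthogonal to them. The total dimension is at most $2n^4$. Let $p_h=\sqrt\rho\,e_h$ for $h\in[H]$, so that $K_t(p_h,p_{h'})=\kappa^t$ for $h\ne h'$. Fix a map $j\mapsto h(j)$ from $[N]$ to $[H]$ that takes each value at most $\lceil N/H\rceil$ times.

Let $G=\operatorname{diag}(\delta,\dots,\delta^N)L_\delta$. This matrix is symmetric, with $G_{jj}=\delta^j$ and $G_{jl}=2\delta^{\max(j,l)}$ for $j\ne l$. Choose a basis $v_1,\dots,v_N$ of $V$ with
$$\langle v_j,v_l\rangle=G_{jl}\big/K_1(p_{h(j)},p_{h(l)}). \tag{4}$$
Such a basis exists for small $\delta$: after the right side is normalized to unit diagonal, its off-diagonal entries are at most $2\sqrt\delta/\kappa$, so it is positive definite. Fix $\delta$ small enough for this and for Lemma 1. Let $v_1^*,\dots,v_N^*$ be the dual basis of $V$.

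From now on only $r\to0$ varies. Constants in $O(\cdot)$ may depend on all the quantities fixed so far. Put
$$\sigma_j=\frac{r^2\delta^j}{2\rho\,\psi(1+r\theta_j)},\qquad z_j=r^{-3}v_j^*+r^{-1}e_0,\qquad\pi=\frac{1-\gamma-18N/n}{H+1},$$
and let $\mathcal G=\{1+ru:u\in\mathcal U\}$. The distribution $P_0$ has the following atoms.

| Name | Input | Probability of each | Label |
|---|---|---|---|
| hub, $h\in[H]$ | $p_h$ | $\pi$ | $+1$ |
| switch, $j\in[N]$ | $\xi_j=(1-\sigma_j)p_{h(j)}+rv_j$ | $18/n$ | $+1$ |
| beacon | $\xi_0=r^{-1}e_0$ | $\pi$ | $-1$ |
| probe of type $j\in[N]$ and tag $\ell\in[n^4]$ | $z_j+r^{-4}g_\ell$ | $\gamma/(Nn^4)$ | uniform on $\pm1$ |

Call a nonempty multiset $T$ of at most $n$ labeled atoms *regular* if each hub and the beacon occur at least $(1-\gamma)\pi|T|$ times. We have $\pi\ge(1-2\gamma)/(H+1)$, and $H/(H+1)\ge1-\gamma$ for $n\ge n_0(\varepsilon)$. So, in a regular $T$, the upper limit on the total coefficient of a hub is at least
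$$\frac{(1-\gamma)\pi}{2\lambda}\ge\frac{1-4\gamma}{2\lambda H}\ge\frac1{H\kappa}>q(1). \tag{5}$$
The middle step uses $(1-\varepsilon/3)(2+\varepsilon)\ge2$.

### B.3 The SVM on a Regular Training Set

**Lemma 2.** *For all sufficiently small $r$, the following holds. Let $T$ be regular, let $U$ index the switches that occur in $T$, and let $t=1+ru\in\mathcal G$. Then $f_{T,t}$ classifies all hubs, all switches and the beacon correctly. On a probe of type $j$ whose tag does not occur in $T$, it predicts $+1$ if and only if $j\in B(U,u)$.*

*Proof.* There are finitely many choices of $u$ and of the multiplicities in $T$, so it suffices to treat one. Write $K=K_t$ and $B=B(U,u)$. Call the hubs and switches the *core*.

*Step 1: reduction to the core.* Fix coefficients of $f_{T,t}$ that satisfy (1), and let $f^{\rm out}$ be the part contributed by the beacon and the probes. All coefficients sum to at most $1/(2\lambda)$, so $f^{\rm out}=O(e^{-1/r^2})$ on the core.

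For each distinct core point $x$ in $T$, let $A_x$ be the sum of the coefficients of its copies. By (1), the vector $(A_x)$ satisfies the optimality conditions for maximizing
$$\sum_xA_x(1-f^{\rm out}(x))-\frac12\sum_{x,x'}A_xA_{x'}K(x,x') \tag{6}$$
subject to $0\le A_x\le C_T\cdot(\text{multiplicity of }x)$. A Gaussian kernel matrix on distinct points is positive definite, so the maximizer is unique. It is therefore enough to exhibit one solution of these conditions.

*Step 2: two expansions.* The function $f^0=q(t)\sum_hK(p_h,\cdot)$ equals 1 at every hub. Since $\|v_j\|^2=\delta^j$ and $\sigma_j=O(r^2)$,
$$\begin{aligned}f^0(\xi_j)&=e^{-tr^2\delta^j-t\rho\sigma_j^2}\big[1+\psi(t)(e^{2t\rho\sigma_j}-1)\big]\\&=1-tr^2\delta^j\Big(1-\frac{\psi(1+ru)}{\psi(1+r\theta_j)}\Big)+O(r^4)\\&=1-c_0r^3\delta^j(u-\theta_j)+O(r^4).\end{aligned}\tag{7}$$

Let $\Pi$ be the orthogonal projection in $\mathcal H_K$ onto the span of the $K(p_h,\cdot)$. For any $F\in\mathcal H_K$, the function $(I-\Pi)F$ vanishes at the hubs. The coefficients of $\Pi F$ are $O(\max_h|F(p_h)|)$, because the kernel matrix of the hubs has smallest eigenvalue at least $1-\kappa$.

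Put $\varphi_j=(I-\Pi)K(\xi_j,\cdot)$. Taylor expansion of the feature map gives, in the norm of $\mathcal H_K$ and uniformly for $t\in[1,2]$,
$$K(\xi_j,\cdot)=K(p_{h(j)},\cdot)+r\chi_j+O(r^2),\qquad\chi_j(x)=2t\langle v_j,x\rangle K(p_{h(j)},x).$$
The function $\chi_j$ vanishes at all hubs, so $\Pi\chi_j=0$ and $\varphi_j=r\chi_j+O(r^2)$. Differentiating the reproducing identity gives $\langle\chi_j,\chi_l\rangle_K=2t\langle v_j,v_l\rangle K(p_{h(j)},p_{h(l)})$. By (4) and $t=1+O(r)$,
$$\varphi_l(\xi_j)=\langle\varphi_l,\varphi_j\rangle_K=2r^2G_{jl}+O(r^3). \tag{8}$$

*Step 3: the core solution.* For $a\in\mathbb R^N$ supported on $B$, consider
$$f=f^0+\frac{c_0r}2\sum_{l\in B}a_l\varphi_l+(I-\Pi)f^{\rm out}.$$
This function equals 1 at every hub. By (7) and (8),
$$\frac{f(\xi_j)-1}{c_0r^3\delta^j}=(L_\delta a)_j-(u-\theta_j)+E_j(a),$$
where $E_j$ is affine in $a$ with coefficients $O(r)$. By Lemma 1(ii), for small $r$ we can choose $a$ within $O(r)$ of the vector in that lemma so that
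$$a_j>0\text{ and }f(\xi_j)=1\quad(j\in B),\qquad f(\xi_j)>1\quad(j\in U\setminus B).$$

The difference $f-f^{\rm out}$ is a combination of kernel functions at the hubs and at the switches in $B$. Each hub has coefficient $q(1)+O(r)$, which lies strictly between its limits by (5). A switch $j\in B$ has a positive coefficient of exact order $r$, which also lies strictly between its limits. These coefficients thus satisfy the optimality conditions of (6), and $f=f_{T,t}$. In particular $f=1+O(r^3)$ on the whole core, including the absent switches.

*Step 4: the beacon.* Let $A_0$ be the total coefficient of the beacon. Then $f(\xi_0)=-A_0+O(e^{-1/r^2})$. By (1), either $A_0\ge C_T$ or $-f(\xi_0)\ge1$. Hence $A_0\ge\min(C_T,1/2)$ and $f(\xi_0)<0$ for small $r$.

*Step 5: the probes.* If the tag $\ell$ does not occur in $T$, then $g_\ell$ is orthogonal to $z_j$ and to all of $T$. Hence $f(z_j+r^{-4}g_\ell)=e^{-t/r^8}f(z_j)$, and we only need the sign of $f(z_j)$.

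We have $e^{t\|z_j\|^2}K(x,z_j)=e^{tQ(x)}$, where $Q(x)=2\langle z_j,x\rangle-\|x\|^2$. Here
$$Q(\xi_j)=2r^{-2}-O(1),\qquad Q(\xi_0)=r^{-2}.$$
All other core points are orthogonal to $z_j$ and have $Q\le0$. Probes have $Q\le\|z_j\|^2-r^{-8}\le0$ for small $r$. Therefore
$$e^{t\|z_j\|^2}f(z_j)=A_{\xi_j}e^{2t/r^2-O(1)}-A_0e^{t/r^2}+O(1).$$
If $j\in B$, then $A_{\xi_j}$ has exact order $r$ and the first term dominates. Otherwise $A_{\xi_j}=0$ and the second term dominates. ∎

### B.4 The Random Sample

A *site* is a hub together with its switches, or the beacon alone. Let $\mathcal E$ be the event that

- $S,T_1,\dots,T_k$ are all regular;
- the probes in $S$ have distinct tags;
- each site contains at most $4n/H$ sample points.

Let $U_i$ index the switches in $T_i$, and put $W=\bigcap_iU_i$. Both $\mathcal E$ and $W$ depend only on the inputs and the partition.

**Lemma 3.** *For $n\ge n_0(\varepsilon)$, we have $\Pr(\mathcal E)\ge1-n^{-2}$, and $\Pr(j\notin W)\le1/100$ for each $j\in[N]$.*

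*Proof.* Each training set has at least $n/2$ points, and $\pi\ge5/(6(H+1))$. By (3), a given hub or the beacon is too rare in a given training set with probability at most $e^{-\gamma^2\pi n/4}\le n^{-5}$. There are at most $n^2$ such pairs.

Some two tags coincide with probability at most $1/(2n^2)$.

A site has probability at most $1/H+(N/H+1)18/n\le2/H$. By (3), it contains more than $4n/H$ points with probability at most $e^{-2n/(3H)}\le n^{-5}$. Summing these bounds proves the first claim.

For the second claim, divide the folds into two groups of at least $n/3$ points each. A switch that occurs in both groups belongs to every $T_i$. Hence $\Pr(j\notin W)\le2e^{-6}<1/100$. ∎

*Proof (of Theorem 2).* (a) On $\mathcal E$, two sample points that do not share a site have squared distance at least $2\rho-O(r^2)$. For $t\ge1$, their kernel value is at most $\kappa+O(r^2)$. So $\zeta\le n\kappa^2+4n/H+1$ for small $r$, and (2) gives
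$$\beta(t)\le\kappa\sqrt n+2\sqrt{n/H}+2\le(2+\varepsilon)\lambda\sqrt n+130\sqrt{\ln n}/\varepsilon.$$

(b) Only the probes have random labels, so the Bayes error is $\gamma/2$. Let $Z(u)$ count the sample probes misclassified by the following rule: in fold $i$, predict $+1$ exactly on the types in $B(U_i,u)$. By Lemma 2, $\mathrm{CV}(1+ru)=Z(u)/n$ on $\mathcal E$.

The rule does not depend on the labels, so $Z(u)$ is binomial with parameters $n$ and $\gamma/2$. Therefore
$$\mathbb E(\mathrm{CV}(1+ru)-\gamma/2)^2\le\frac{\gamma}{2n}+n^{-2}\le\frac1n.$$

(c) Let $D_j$ be the sum of the labels of the sample probes of type $j$, and put $\nu=\gamma n/N\ge18$. Then $\mathbb ED_j^2=\nu$ and $\mathbb ED_j^4\le\nu+3\nu^2\le4\nu^2$. Hölder's inequality gives
$$\mathbb E|D_j|\ge(\mathbb ED_j^2)^{3/2}(\mathbb ED_j^4)^{-1/2}\ge\sqrt\nu/2.$$
By Cauchy–Schwarz and Lemma 3, $\mathbb E[|D_j|\mathbf 1_{j\notin W}]\le\sqrt\nu/10$. Given the inputs and the partition, $D_j$ is symmetric. Hence $\mathbb E[(D_j)_+\mathbf 1_{j\in W}]\ge\sqrt\nu/5$.

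Take $A=\{j\in W:D_j>0\}$. By Lemma 1(i), $B(U_i,u_A)=A$ for every fold. So $Z(u_A)$ is the number of positively labeled probes minus $\sum_{j\in A}D_j$. It follows that
$$\mathbb E\min_{t\in\mathcal G}\mathrm{CV}(t)\le\frac\gamma2-\frac{N\sqrt\nu}{5n}+n^{-2}\le\frac\gamma2-\frac16\sqrt{\frac{\gamma N}n}.\qquad∎$$

## Appendix C: Proof of Theorem 3

Keep the notation of Appendix B, and put $\Delta=1/(3\sqrt\nu)$. For $s\in\{-1,1\}^N$, obtain $P_s$ from $P_0$ by giving each probe of type $j$ the label $s_j$ with probability $(1+\Delta)/2$. The Bayes error is $R^*=\gamma(1-\Delta)/2$. Lemmas 2 and 3 apply unchanged.

*Error of the procedure.* Let $F_j(s)$ be the fraction of the $n^4$ probes of type $j$ on which $\hat h$ differs from $s_j$. Under $P_s$,
$$\operatorname{err}(\hat h)-R^*\ge\frac{\gamma\Delta}N\sum_{j=1}^NF_j(s).$$
If $s$ and $s'$ differ only in coordinate $j$, then $F_j(s)+F_j(s')=1$, and
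$$\mathrm{KL}(P_s^n\,\|\,P_{s'}^n)=\nu\Delta\ln\frac{1+\Delta}{1-\Delta}\le3\nu\Delta^2=\frac13.$$
By Pinsker's inequality, the total variation distance is at most $\sqrt{1/6}<1/2$. Hence $\mathbb E_sF_j(s)+\mathbb E_{s'}F_j(s')\ge1/2$. Averaging over $s$ and $j$, we find an $s$ with
$$\mathbb E_s\operatorname{err}(\hat h)\ge R^*+\gamma\Delta/4. \tag{9}$$

*Error of the best width.* For this $s$, take $A=\{j\in W:s_j=1\}$ and $t=1+ru_A$. On $\mathcal E$, Lemmas 1(i) and 2 show that $f_{T_1,t},\dots,f_{T_k,t}$ and $f_{S,t}$ agree with the Bayes classifier, except possibly on two kinds of probes: those whose type is outside $W$, and those whose tag occurs in $S$.

Each type outside $W$ adds at most $\gamma\Delta/N$ to the error. The probes whose tag occurs in $S$ have total probability at most $n^{-3}$. By Lemma 3,
$$\mathbb E_s\min_{t\in\mathcal G}R(t)\le R^*+\gamma\Delta/100+n^{-3}+n^{-2}, \tag{10}$$
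and the same bound holds for the refitted SVM.

Finally, $\gamma\Delta=\frac13\sqrt{\gamma N/n}$. For $n\ge n_0(\varepsilon)$, subtracting (10) from (9) leaves at least $\gamma\Delta/5=\frac1{15}\sqrt{\gamma N/n}$. ∎

## References

1. Balcan, M.-F., Sharma, D.: Data driven semi-supervised learning. In: NeurIPS (2021). arXiv:2103.10547
2. Bartlett, P.L., Maiorov, V., Meir, R.: Almost linear VC-dimension bounds for piecewise polynomial networks. Neural Computation 10, 2159–2173 (1998)
3. Bousquet, O., Elisseeff, A.: Stability and generalization. Journal of Machine Learning Research 2, 499–526 (2002)
4. Cawley, G.C., Talbot, N.L.C.: On over-fitting in model selection and subsequent selection bias in performance evaluation. Journal of Machine Learning Research 11, 2079–2107 (2010)
5. Cortes, C., Mohri, M., Talwalkar, A.: On the impact of kernel approximation on learning accuracy. In: AISTATS, pp. 113–120 (2010)
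6. Gärtner, B., Jaggi, M., Maria, C.: An exponential lower bound on the complexity of regularization paths. Journal of Computational Geometry 3 (2012). arXiv:0903.4817
7. Hastie, T., Rosset, S., Tibshirani, R., Zhu, J.: The entire regularization path for the support vector machine. Journal of Machine Learning Research 5, 1391–1415 (2004)
8. Hoeffding, W.: Probability inequalities for sums of bounded random variables. Journal of the American Statistical Association 58, 13–30 (1963)
9. Kumar, R., Lokshtanov, D., Vassilvitskii, S., Vattani, A.: Near-optimal bounds for cross-validation via loss stability. In: ICML, pp. 27–35 (2013)
10. Le, T.Q., Nguyen, A.T., Nguyen, V.A.: Provably data-driven multiple hyper-parameter tuning with structured loss function. arXiv:2602.02406 (2026)
11. Liu, Y., Liao, S.: Preventing over-fitting of cross-validation with kernel stability. In: ECML PKDD, LNCS 8725, pp. 290–305 (2014)
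12. Murty, K.G.: Computational complexity of complementary pivot methods. Mathematical Programming Study 7, 61–73 (1978)
13. Nachum, I., Urbanke, R., Weinberger, T.: The structure of cross-validation error: stability, covariance, and minimax limits. arXiv:2511.03554 (2025)
14. Ng, A.Y.: Preventing "overfitting" of cross-validation data. In: ICML, pp. 245–253 (1997)
15. Paccolat, J., Spigler, S., Wyart, M.: How isotropic kernels perform on simple invariants. arXiv:2006.09754 (2020)
16. Srebro, N., Ben-David, S.: Learning bounds for support vector machines with learned kernels. In: COLT, pp. 169–183 (2006)
17. Tsybakov, A.B.: Introduction to Nonparametric Estimation. Springer (2009)
18. Vapnik, V.N., Chervonenkis, A.Ya.: On the uniform convergence of relative frequencies of events to their probabilities. Theory of Probability and Its Applications 16, 264–280 (1971)
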